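# Private Federated Convex Optimization through a Shuffler: Tight Message Bounds beyond Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reshef and Levy (2024) ask whether their trusted-server guarantee for private federated convex optimization survives when only a shuffler is trusted. We determine how many anonymous messages this accuracy requires, and how far further messages improve it. Consider $M$ machines with $n$ records each, and $G$-Lipschitz, $L$-smooth losses on a $d$-dimensional domain of diameter $D$. In a high-dimensional regime, the optimal excess loss with $K$ anonymous messages per machine, $d\lesssim K\le dM^{c}$, is

$$\tilde\Theta\left(\frac{D\sqrt d}{\rho nM}\Big(G+LD\,(d/K)^{3/2}\Big)\right),$$

where $\rho$ is the Rényi privacy parameter and $c>0$ is an absolute constant. The lower bound allows unlimited rounds, computation and message length. It rests on a result that does not involve privacy: solving a distributed linear system of condition number $\kappa$ can require $\Omega(d\sqrt\kappa)$ bits of information per machine.

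## 1 Introduction

In silo-based Federated Learning (FL), several machines train a model through a server. The cost of Differential Privacy (DP) depends on whom they trust. For Stochastic Convex Optimization (SCO), Reshef and Levy (2024) obtain the privacy terms

$$\frac{(G+2LD)D\sqrt d}{\rho n\sqrt M}\ \ \text{(untrusted server)},\qquad \frac{(G+2LD)D\sqrt d}{\rho nM}\ \ \text{(trusted server)}. \tag{1}$$

They leave open whether the second guarantee holds with a trusted *shuffler*, which only hides who sent each message.

With enough anonymous messages, a shuffler gives nearly the accuracy of a trusted curator (Cheu et al., 2022; Lowy and Razaviyayn, 2023). Published lower bounds on the number of messages for this task come from mean estimation, where $\tilde O(d)$ per machine suffice. We show that optimization needs polynomially more. Writing $K\approx Td$, our contributions are:

- **Lower bound.** For $T\le cM^c$, every protocol has excess loss $\tilde\Omega\big(\frac{D\sqrt d}{\rho nM}(G+\min\{LD/T^{3/2},\,G\sqrt{M/T}\})\big)$ on some instance (Theorem 5.1).
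- **Matching protocol.** With $\tilde O(Td+n)$ messages per machine, we attain the privacy term $\tilde O\big(\frac{D\sqrt d}{\rho nM}(G+LD/T^{3/2})\big)$ for arbitrarily heterogeneous data (Theorem 6.3).
- **Information cost of linear systems.** On a random linear system, no protocol communicates less than accelerated gradient descent, up to logarithms (Theorem 4.5).

Thus $\tilde O(d+n)$ messages give the trusted-server accuracy in (1), up to logarithms, and with that budget **the term $LD$ in (1) cannot be improved** for $LD\le G\sqrt M$. For $\mathrm{polylog}\le LD/G\le M^c$, removing it takes $\tilde\Theta(d\,(LD/G)^{2/3})$ messages. Without a smoothness bound, $\tilde O(d)$ messages gain only logarithmic factors over an untrusted server.

**Remark.** The lower bound uses heterogeneous data, the privacy notion of Reshef and Levy, and $M^6\le d\le\rho^2n^2/T$. We do not claim it for approximate DP, and we have not optimized the exponents $6$ and $c$. Our protocol computes polynomially many gradients, so it does not retain their linear complexity.

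### Related Work

**Shuffling with DP guarantees.** The closest result is due to Asi et al. (2024). For one-round unbiased mean estimation with one record per machine, $\tilde\Theta(\min\{M\epsilon^2,d\})$ messages are necessary and sufficient for central accuracy. Like them, we charge $\log M$ for identifying the sender of a message. Beimel et al. (2020) show that interactive shuffle protocols can simulate a curator, so a restriction on messages is essential. Gao et al. (2024) give optimal rates for heterogeneous machines without a shuffler.

**Communication in convex optimization.** The bit lower bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) are linear in $d$ per machine, up to logarithms. The quadratic bounds of Vempala et al. (2020) do not restrict the conditioning. Arjevani and Shamir (2015) prove that $\sqrt\kappa$ rounds are needed under structural assumptions on the algorithm. Our instance is a distributed analogue of the Wishart instance that Braverman et al. (2020) use against gradient queries. We know of no earlier $d\sqrt\kappa$ bound for arbitrary messages.

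## 2 Preliminaries

### 2.1 Convex Loss Minimization

The domain $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter $D$. Each record $z$ defines a loss $f(\cdot;z)$ that is convex and $L$-smooth on $\mathbb R^d$, with $\|\nabla f(x;z)\|\le G$ on $\mathcal K$. There are $M\ge2$ machines, and machine $i$ independently draws $n$ records from $\mathcal D_i$. We set

$$f(x)=\frac1M\sum_i\mathbb E_{z\sim\mathcal D_i}f(x;z),\qquad \mathcal R(\hat x)=\mathbb Ef(\hat x)-\min_{\mathcal K}f .$$

**Notations.** The letters $c,C$ denote positive absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $|W|=(W^2)^{1/2}$.

### 2.2 Differential Privacy

An algorithm is **$\rho$-private** if it is $(\alpha,\alpha\rho^2/2)$-Rényi DP for every $\alpha>1$, under replacement of one record. This property is preserved by post-processing, and the values of $\rho^2$ add under adaptive composition. On datasets differing in $g$ records, the output laws have KL divergence at most $g^2\rho^2/2$ (Bun and Steinke, 2016).

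### 2.3 Federated Learning with a Shuffler

In each round the server writes to the machines, and they reply with any number of *signed* and *anonymous* messages. The anonymous messages of a round arrive in uniformly random order, without their senders. Machines have independent private coins and keep their state between rounds. All parties follow the protocol.

The server's view $V$ contains its coins and everything it sends or receives, and it determines the output. A protocol is $\rho$-private if $V$ is. It **uses $K$ messages** if, on every dataset, the expected number of anonymous messages is at most $KM$. Signed messages are free.

## 3 Our Lower-Bound Mechanisms

We combine three mechanisms. Their proofs are in Appendix B.

### 3.1 Revealing the Senders

In a *blackboard protocol*, machines with independent inputs $P_1,\dots,P_M$ take turns posting public, possibly empty, messages. The output is a function of the transcript $\Pi$. The *cost* is $B=I(P_1,\dots,P_M;\Pi)/M$.

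**Lemma 3.1.** Let each record of machine $i$ independently equal $P_i$ with probability $p$, and a fixed blank record otherwise. A $\rho$-private shuffle protocol using $K$ messages yields a blackboard protocol with the same output and cost
$$B\le\tfrac{\rho^2}{2}(n^2p^2+np)+K\log M .$$

### 3.2 A Random Linear System

Until the end of Section 4, assume

$$0<\varepsilon\le c,\qquad M\ge\varepsilon^{-C},\qquad d\ge M^6,\qquad k:=d/M\in\mathbb N. \tag{2}$$

Let the $P_i$ be independent, uniformly random orthogonal projections of rank $k$. For a fixed unit vector $b$, define

$$R=\Big(\varepsilon^2I+\sum_iP_i\Big)^{-1},\qquad F=Rb .$$

Let $R_i,F_i$ be the same quantities with $P_i$ omitted. Put $s=\mathbb E\operatorname{tr}R_i/d$ and $Q_i=R_i-sI$. Rotation invariance gives $\mathbb EQ_i=0$.

We write $\chi$ for a factor bounded by an absolute polynomial in $1/\varepsilon$, and $\delta$ for a quantity $\chi/\sqrt M$. Both may change between lines. The exponent $C$ in (2) is chosen last, so that every $\delta$ is at most $\varepsilon^2$.

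**Lemma 3.2.** We have $\mathbb E\|F-F_i\|^2\le\chi/M$, and
$$F=F_i-\frac{R_iP_iF_i}{1+s}+e_i,\qquad \mathbb E\|e_i\|^2\le\frac{\chi}{M^2}. \tag{3}$$
The same holds for the system formed by any $M-1$ machines, with its own value of $s$.

**Lemma 3.3.** We have $\|\mathbb EF\|\le1.01/\varepsilon$. With probability at least $0.99$,
$$\tfrac13\varepsilon^{-3/2}\le\|F\|\le2\varepsilon^{-3/2},\qquad \max_i\|P_iF\|\le 2/\sqrt{\varepsilon M}. \tag{4}$$

### 3.3 Clean Protocols

Write $\mathbb E_t$ for conditioning on the first $t$ messages, and let

$$\bar P_{i,t}=\mathbb E_tP_i,\qquad W_{i,t}=\bar P_{i,t}-I/M .$$

A message can increase the posterior variance in some direction. We prevent this by adapting the clean-up step of Girish et al. (2023).

**Lemma 3.4.** A blackboard protocol of cost at most $B$ can be augmented to one of cost at most $2B$ in which, for all $i,t$ and all matrices $A$,
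$$\operatorname{Var}_t\langle A,P_i\rangle\le\frac Cd\|A\|_F^2,\qquad \frac1M\sum_i\mathbb E\|W_{i,t}\|_F^2\le\frac{CB}{d}. \tag{5}$$

## 4 The Information Cost of a Linear System

Fix an augmented protocol with $B\le d/\varepsilon$. Its posterior means $m_t=\mathbb E_tF$ and $m_{i,t}=\mathbb E_tF_i$ are bounded martingales. By Lemma 3.3, solving the system requires $\|m_t\|^2$ to grow from order $\varepsilon^{-2}$ to order $\varepsilon^{-3}$. We show that it grows only linearly in the information spent.

### 4.1 Progress and Backlog Analysis

Below, $t\le t'$ are stopping times, possibly infinite. The proofs are in Appendix C. First, the remaining uncertainty is spread over many directions.

**Lemma 4.1.** If $u$ is determined at time $t$ and $\|u\|\le1$, then $\mathbb E\langle u,F-m_t\rangle^2\le\delta$. Moreover,
$$\sum_i\mathbb E\operatorname{tr}\big(|W_{i,t}|\operatorname{Cov}_tF_i\big)\le\delta .$$

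Let $i(r)$ be the speaker at step $r$, and define

$$a(t,t')=\mathbb E\sum_{t<r\le t'}\big\|(\bar P_{i(r),r}-\bar P_{i(r),r-1})\,m_{i(r),r-1}\big\|^2,\qquad \phi_t=\sum_i\mathbb E\big\|(P_i-\bar P_{i,t})m_{i,t}\big\|^2 .$$

The quantity $a$ measures what the machines reveal about the products $P_im_{i,t}$. The *backlog* $\phi$ measures what remains unrevealed. Essentially all progress comes from these products.

**Lemma 4.2.** $\mathbb E\|m_{t'}-m_t\|^2\le a(t,t')+\delta$.

Progress creates new backlog, but no more than it consumes.

**Lemma 4.3.** $\phi_t\le\|m_0\|^2+\delta$.

While the machines reveal little, they can use only a fraction of the newly created backlog.

**Lemma 4.4.** If $\frac1M\sum_i\|\bar P_{i,t'}-\bar P_{i,t}\|\le\frac18$ almost surely, then $\mathbb E\|m_{t'}-m_t\|^2\le4\|m_0\|^2+\delta$.

### 4.2 The Information Bound

**Theorem 4.5.** Assume (2). The output $\hat x$ of any blackboard protocol of cost at most $cd/\varepsilon$ satisfies $\|\hat x-F\|^2\ge\varepsilon^{-3}/12$ with probability at least $0.9$.

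The full proof is in Appendix C.5.

*Proof Sketch.* By (5), the protocol typically splits into $O(1+B/d)$ windows satisfying Lemma 4.4. Each adds $O(\varepsilon^{-2})$ to $\mathbb E\|m_t\|^2$. ∎

**Comparison to accelerated gradient descent.** The system has condition number of order $\varepsilon^{-2}$. Accelerated gradient descent solves it in $\tilde O(1/\varepsilon)$ iterations, with one vector per machine in each. This matches Theorem 4.5 up to logarithms.

## 5 Lower Bound for a Trusted Shuffler

**Theorem 5.1.** Let $\mathcal K$ be a ball of diameter $D$, and let $T=1+(K\log M)/d$. Assume $d\ge\max\{M^6,\rho^2\}$ and $T\le\min\{cM^c,\rho^2n^2/d\}$. There is a family of losses as in Section 2.1 such that every $\rho$-private shuffle protocol using $K$ messages satisfies, for some $\mathcal D_1,\dots,\mathcal D_M$,

$$\mathcal R(\hat x)\ge c\,\frac{D\sqrt d}{\rho nM}\left(G+\min\left\{\frac{LD}{T^{3/2}},\ G\sqrt{\frac MT}\right\}\right).$$

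The full proof is in Appendix D.

*Proof Sketch.* Place $P_i$ in a fraction $p=\sqrt{dT}/(\rho n)$ of the records of machine $i$. Lemma 3.1 gives cost $O(dT)$, so Theorem 4.5 applies with $\varepsilon\asymp1/T$. By (4), each $\|P_iF\|$ is small. We can therefore truncate the quadratic losses to make them Lipschitz without moving the minimizer. ∎

## 6 A Matching Protocol

We apply the anytime averaging of Cutkosky (2019), also used by Reshef and Levy, to blocks of steps. As in Katyusha (Allen-Zhu, 2017), gradients are measured relative to an anchor. Small gradient differences travel in signed messages with local noise. Large differences are rare, and travel anonymously.

### 6.1 Privacy Guarantees

We need two primitives, each acting on $N\ge M$ records. Their proofs are in Appendix E.

**Lemma 6.1 (Masked sum).** Let each record hold $g_z$ with $\|g_z\|\le1$. There is a $\rho'$-private protocol returning $\frac1N\sum_zg_z+\nu+\nu'$. The noise $\nu$ is fresh and centered, with $\mathbb E\|\nu\|^2\le Cd/(\rho'N)^2$, and $\mathbb E\|\nu'\|^2\le N^{-2}$. It uses $O(d\log(Nd+1/\rho'))$ messages.

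**Lemma 6.2 (Sparse sum).** Let each record hold $h_z$ with $\|h_z\|\le2$, and let $\beta>0$ and $\Lambda\ge1$. There is a $(C\beta/\sqrt\Lambda)$-private protocol with expected total message count $\Lambda'=\Lambda+2+\beta\sum_z\|h_z\|$. It returns an unbiased estimate of $\frac1N\sum_zh_z$ with mean squared error at most $2d\Lambda'/(\beta N)^2$.

### 6.2 Convergence Guarantees

Normalize $G=D=1$. Algorithm 1 halves a bound on the expected error in $\Phi(x)=\frac1N\sum_zf(x;z)+\frac\lambda2\|x-\bar x\|^2$. Its parameters are set in Appendix F.

> **Algorithm 1: One epoch.** Given $x_0\in\mathcal K$, set $w=v_0=x_0$. For each stage $t=1,\dots,4T$:
>
> 1. Estimate the average gradient at $x_{t-1}$ by a masked sum with $\rho'=\rho_0/\sqrt T$.
> 2. Repeat $Z/(4T)$ times:
>    - **Server:** broadcast $y=(Tx_{t-1}+w)/(T+1)$.
>    - **Machines:** write $\nabla f(y;z)-\nabla f(x_{t-1};z)=l_z+h_z$, where $l_z$ is the difference clipped to norm $\tau$. Send the local sum of the $l_z$ plus $\mathcal N(0,\tau^2Z\rho_0^{-2}I)$, signed. Run a sparse sum on the $h_z$.
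>    - **Server:** let $g$ be the sum of the three estimated averages and $\lambda(y-\bar x)+\mu(w-v_{t-1})$. Update $w\leftarrow\Pi_{\mathcal K}(w-\eta g)$.
> 3. Let $x_t$ and $v_t$ be the stage averages of $y$ and of the pre-update $w$.
>
> Output the average of all $Z$ points $y$.

**Theorem 6.3.** Let $J=\lceil\log_2(nM)\rceil+2\le n$. For every integer $T\ge1$, there is a $\rho$-private shuffle protocol using $O\big(J^2(dT\log(ndMT)+n)\big)$ messages with

$$\mathcal R(\hat x)\le CGD\sqrt{\frac J{nM}}+CJ^{3/2}\frac{D\sqrt d}{\rho nM}\left(G+\min\left\{\frac{LD}{T^{3/2}},\ G\sqrt M\right\}\right).$$

Each machine's guarantee persists if the state of any one other machine is added to the view.

The full proof is in Appendix F.

*Proof Sketch.* The averaging makes the Bregman divergence between anchor and query $T$ times smaller than the optimization error. Smoothness turns this into a bound on $\sum_z\|h_z\|$, and hence on the number of messages. Localization converts empirical accuracy to population accuracy. ∎

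**Corollary 6.4.** Suppose $\max\{M^6,n,\rho^2nM\}\le d\le\rho^2n^2/M$ and $LD\le G\sqrt M$. For $Cd\log^3(ndM)\le K\le dM^c$, the minimax excess loss on a ball is

$$\tilde\Theta\left(\frac{D\sqrt d}{\rho nM}\Big(G+LD\,(d/K)^{3/2}\Big)\right).$$

*Proof.* Apply Theorem 5.1, and Theorem 6.3 with $T=\lfloor K/(Cd\log^3(ndM))\rfloor$. The statistical term is dominated because $d\ge\rho^2nM$. ∎

For example, the dimension conditions hold for $\rho=1$, $n=M^4$ and $d=M^6$.

## 7 Conclusion

With a shuffler, optimization costs polynomially more messages than estimating a mean. The dependence on $LD$ in the bound of Reshef and Levy is optimal at $\tilde\Theta(d)$ messages, and then decays as $(d/K)^{3/2}$. It remains open to match this trade-off with linearly many gradients, and to determine it for approximate DP or for $LD\gg GT\sqrt M$.

## A Additional Theorems and Lemmas

We use four standard facts. A variable $X$ is $v$-sub-Gaussian if $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{v\theta^2/2}$ for all $\theta$.

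**A.1 (Concentration).** An $\ell$-Lipschitz function of $(P_1,\dots,P_M)$, in the metric $(\sum_i\|P_i-P_i'\|_F^2)^{1/2}$, is $(C\ell^2/d)$-sub-Gaussian. This follows from the log-Sobolev inequality on $SO(d)^M$ (Meckes, 2019, Chapter 5). The resolvent identity shows that $R$ is $\varepsilon^{-4}\sqrt M$-Lipschitz in Frobenius norm.

**A.2 (Donsker–Varadhan).** If every unit marginal of $X$ is $v$-sub-Gaussian, then $\mathbb E\|\mathbb E[X|Y]-\mathbb EX\|^2\le2vI(X;Y)$. If $g(X,Y)$ is centered and $v$-sub-Gaussian under the product of the marginals, then $\mathbb E|g(X,Y)|\le\sqrt{2v(I(X;Y)+\log2)}$ under the joint law.

**A.3 (Efron–Stein).** For independent $X_j$, $\operatorname{Var}g(X)\le\sum_j\mathbb E\operatorname{Var}(g(X)\mid X_{-j})$.

**A.4 (Product posteriors).** In a blackboard protocol, the inputs are independent given the transcript so far. A message changes only the conditional law of its sender's input. Both statements follow by induction, applied to each input together with its owner's coins.

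Conditional independence and (5) extend to stopping times, including $\infty$, by bounded martingale convergence.

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Let $\mathsf{id}$ list the senders of the anonymous messages. Then $\Pi=(V,\mathsf{id})$ is equivalent to a blackboard transcript. Each machine posts its signed messages and its multiset of anonymous messages, and the server and shuffler are simulated with fresh public coins.

Since $H(\mathsf{id}\mid V)\le KM\log M$ and the inputs are independent,

$$I(P;\Pi)\le\sum_iI(P_i;V\mid P_{-i})+KM\log M .$$

Compare $V$ with the view obtained by blanking all records of machine $i$. Given $P_{-i}$, the latter does not depend on $P_i$. The variational bound on mutual information, convexity of KL divergence and group privacy give $I(P_i;V\mid P_{-i})\le\frac{\rho^2}2\mathbb E[\mathrm{Bin}(n,p)^2]$. ∎

### B.2 Proof of Lemma 3.2

We use the usual leave-one-out expansion of a resolvent. Write $P=P_i$ and $Q=Q_i$. The identity $R=R_i-RPR_i$ gives $F=F_i-RPF_i$. The first claim follows from $\mathbb E\|PF_i\|^2=\mathbb E\|F_i\|^2/M$. The same identity gives

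$$(1+s)RP=R_iP-RPQP . \tag{6}$$

Thus (3) holds with $e_i=RPQPF_i/(1+s)$. It remains to show that every unit vector $v$ determined by $P_{-i}$ satisfies

$$\mathbb E\|PQPv\|^2\le\chi/M^2 . \tag{7}$$

Condition on $P_{-i}$. Write $Pv=\sqrt\theta\,y$, where $y=\sqrt\theta\,v+\sqrt{1-\theta}\,u$. Here $u$ is a uniform unit vector in $v^\perp$, independent of $\theta$, and $\mathbb E\theta=1/M$, $\mathbb E\theta^2\le3/M^2$.

Given $Pv$, the matrix $P-yy^\top$ is a uniform projection of rank $k-1$ in $\{v,y\}^\perp$. Hence

$$\mathbb E\big[\|PQPv\|^2\mid Pv\big]\le\theta\big((y^\top Qy)^2+\|Q\|^2/M\big).$$

We have $|y^\top Qy|\le|u^\top Qu|+4\sqrt\theta\|Q\|$, and the fourth moments of the sphere give $\mathbb E(u^\top Qu)^2\le C(\operatorname{tr}Q/d)^2+C\|Q\|^2/d$. Finally, $\|Q\|\le\varepsilon^{-2}$, and A.1 gives $\mathbb E(\operatorname{tr}Q/d)^2\le\chi M/d^2$. This proves (7). The argument is unchanged for $M-1$ machines. ∎

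### B.3 Proof of Lemma 3.3

Let $\bar s(\varepsilon)=\mathbb E\operatorname{tr}R/d$, so that $\mathbb EF=\bar sb$. Since $R-R_i$ has rank at most $k$, we have $|\bar s-s|\le\chi/M$.

Summing (7) over a basis gives $\mathbb E\|PQP\|_F\le\chi\sqrt d/M$. Also, $|\operatorname{tr}(RPQP)|\le\chi\sqrt k\|PQP\|_F$. Take expected normalized traces in $I=\varepsilon^2R+\sum_iRP_i$ and use (6):

$$1=\varepsilon^2s+\frac s{1+s}\pm\delta .$$

Thus $\varepsilon^2s(1+s)=1\pm\delta$, and $\varepsilon\bar s(\varepsilon)\in[0.99,1.01]$. The same holds at $2\varepsilon$.

By rotation invariance, $\mathbb E\|F\|^2=\mathbb E\operatorname{tr}R^2/d$. Comparing eigenvalue by eigenvalue,

$$\frac{0.16}{\varepsilon^{3}}\le\frac{\bar s(\varepsilon)-\bar s(2\varepsilon)}{3\varepsilon^2}\le\mathbb E\|F\|^2\le\frac{\bar s(\varepsilon)}{\varepsilon^2}\le\frac{1.01}{\varepsilon^{3}}.$$

Since $\sum_i\|P_iF\|^2\le b^\top Rb$, symmetry gives $\mathbb E\|P_iF\|^2\le1.01/(\varepsilon M)$. By A.1, $\|F\|$ and each $\|P_iF\|$ have variance at most $\chi M/d$. Chebyshev's inequality and a union bound show that (4) fails with probability at most $\chi M^3/d\le0.01$. ∎

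### B.4 Proof of Lemma 3.4

By A.1, the unit marginals of $P_i$ are $v_0$-sub-Gaussian with $v_0=C/d$. After each original message of machine $i$, repeat the following as long as possible. Choose $A$ with $\|A\|_F=1$ such that $\langle A,P_i\rangle$ has posterior variance $v>4v_0$, and post $\langle A,P_i\rangle+\mathcal N(0,v)$. The original protocol ignores these extra messages.

Each extra message carries at most $\frac12\log2$ nats, by the capacity of the Gaussian channel. Comparison with the best linear estimator shows that it increases $\|W_i\|_F^2$ by at least $v/2\ge2v_0$ in conditional expectation.

The original messages $Y_t$ still carry at most $MB$ nats in total. Indeed, the earlier extra messages $Y'$ are independent of $Y_t$ given $(P,Y_{<t})$, so

$$I(P;Y_t\mid Y_{<t},Y')\le I(P,Y';Y_t\mid Y_{<t})=I(P;Y_t\mid Y_{<t}).$$

Stop after any fixed number of messages, and let $q$ be the expected number of extra ones. By A.2,

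$$2v_0q\le\sum_i\mathbb E\|W_i\|_F^2\le2v_0\big(MB+\tfrac q2\log2\big).$$

Hence $q\le2MB$. By monotone convergence, every clean-up terminates almost surely and the total information is at most $2MB$. Merging each clean-up with the preceding original message gives (5). ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

Apply A.3 under the product posterior. By (3), $\langle u,F\rangle$ depends on $P_j$ through $\langle u,e_j\rangle$ and through a linear statistic whose coefficient has Frobenius norm at most $\chi\|u\|$. By (5),

$$\operatorname{Cov}_tF\preceq\frac{\chi M}{d}I+2\sum_j\mathbb E_t[e_je_j^\top].$$

This proves the first claim. The same inequality holds for $F_i$, with remainders $e_{ij}$ that do not depend on $P_i$.

We have $\operatorname{tr}|W_{i,t}|\le\sqrt d\|W_{i,t}\|_F$ and $|W_{i,t}|\preceq\bar P_{i,t}+I/M$. Conditional independence, followed by unconditional independence, gives

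$$\mathbb E[e_{ij}^\top\bar P_{i,t}e_{ij}]=\mathbb E[e_{ij}^\top P_ie_{ij}]=\mathbb E\|e_{ij}\|^2/M .$$

Summing over $i,j$ and using (5) bounds the second quantity by $\chi M^2/\sqrt d+\chi/M\le\delta$. ∎

### C.2 Proof of Lemma 4.2

Let $\mathrm d$ denote a one-step increment. Define the linear map $\mathcal T_{i,r}(A)=\mathbb E_r[Q_iAF_i]$. When machine $i$ speaks at step $r$, equation (3) and A.4 give

$$\mathrm dm_r=-\frac s{1+s}(\mathrm d\bar P_{i,r})m_{i,r-1}-\frac1{1+s}\mathcal T_{i,r-1}(\mathrm d\bar P_{i,r})+\mathrm d\mathbb E_re_i . \tag{8}$$

By orthogonality of martingale increments, the third terms have total expected square at most $\sum_i\mathbb E\|e_i\|^2\le\chi/M$.

For the second terms, fix $i$ and set $\psi_r=\mathbb E\|\mathcal T_{i,r}(P_i-\bar P_{i,r})\|^2$.

- When $i$ speaks, $\mathcal T_i$ is unchanged and $\psi$ decreases by $\mathbb E\|\mathcal T_{i,r-1}(\mathrm d\bar P_{i,r})\|^2$.
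- When another machine speaks, the conditional law of $P_i$ is unchanged and $\mathrm d\mathcal T_i$ is conditionally centered. By (5), $\psi$ increases by at most $\frac Cd\mathbb E\|\mathrm d\mathcal T_{i,r}\|_F^2$.

Since $\psi_0\le\frac Cd\|\mathcal T_{i,0}\|_F^2$ and $\psi_r\ge0$, we obtain

$$\sum_r\mathbb E\|\mathcal T_{i,r-1}(\mathrm d\bar P_{i,r})\|^2\le\frac Cd\,\mathbb E\|\mathcal T_{i,\infty}\|_F^2 .$$

Let primes denote a second copy of the inputs, conditionally independent given the whole transcript. Then

$$\mathbb E\|\mathcal T_{i,\infty}\|_F^2=\mathbb E\big[\operatorname{tr}(Q_iQ_i')\langle F_i,F_i'\rangle\big]\le\chi\,\mathbb E|\operatorname{tr}(Q_iQ_i')| .$$

For independent copies, $\operatorname{tr}(Q_iQ_i')$ is centered and $\chi M$-sub-Gaussian. This follows from A.1 after fixing $Q_i'$, because $\mathbb EQ_i=0$ and $\|Q_i'\|_F\le\chi\sqrt d$. The actual copies have mutual information at most $2MB$, so A.2 gives $\mathbb E|\operatorname{tr}(Q_iQ_i')|\le\chi M\sqrt d$.

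The second terms of (8) therefore have total expected square at most $\chi M^2/\sqrt d\le\chi/M$. Since $s/(1+s)\le1$, Minkowski's inequality gives

$$\big(\mathbb E\|m_{t'}-m_t\|^2\big)^{1/2}\le a(t,t')^{1/2}+\delta .$$

The left side is at most $\chi$, and the lemma follows. ∎

### C.3 Proof of Lemma 4.3

Since $P_i^2=P_i$,

$$\phi_t=\frac1M\sum_i\mathbb E\|m_{i,t}\|^2+\sum_i\mathbb E[m_{i,t}^\top W_{i,t}m_{i,t}]-\sum_i\mathbb E\|\bar P_{i,t}m_{i,t}\|^2 .$$

The first sum is at most $\mathbb E\|m_t\|^2+\delta$, by Lemma 3.2.

For the second, independence gives $\mathbb E[F_i^\top(P_i-I/M)F_i]=0$. Conditioning at time $t$ shows that

$$\mathbb E[m_{i,t}^\top W_{i,t}m_{i,t}]=-\mathbb E\operatorname{tr}(W_{i,t}\operatorname{Cov}_tF_i).$$

By Lemma 4.1, these terms sum to at most $\delta$.

For the third, $\bar P_{i,r}m_{i,r}=\mathbb E_r[P_iF_i]$ is a martingale. Its increments at the turns of machine $i$ are those appearing in $a(0,t)$. The third sum is thus at least $a(0,t)$, which is at least $\mathbb E\|m_t\|^2-\|m_0\|^2-\delta$ by Lemma 4.2. ∎

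### C.4 Proof of Lemma 4.4

Put $U_i=F_i-m_{i,t}$ and $u_i=\mathbb E_{t'}U_i$. In the definition of $a(t,t')$, split $m_{i,r-1}=m_{i,t}+(m_{i,r-1}-m_{i,t})$. The first part gives the increments of $\mathbb E_r[P_im_{i,t}]$. The second gives some of the increments of $\mathbb E_r[P_iU_i]$. Therefore

$$a(t,t')\le2\phi_t+2\sum_i\mathbb E\|\bar P_{i,t'}u_i\|^2 . \tag{9}$$

Let $E_i$ project onto the eigenvectors of $\bar P_{i,t}$ with eigenvalue above $1/8$. Then

$$\operatorname{rank}E_i\le C\|W_{i,t}\|_F^2,\qquad \bar P_{i,t}E_i\bar P_{i,t}\preceq2|W_{i,t}| .$$

**The component in $E_i$.** Given the transcript at time $t$, $P_i$ and $U_i$ are independent. Jensen's inequality and (5) give

$$\mathbb E\|E_i\bar P_{i,t'}u_i\|^2\le\mathbb E\|E_iP_iU_i\|^2\le2\,\mathbb E[U_i^\top|W_{i,t}|U_i]+\frac\chi d\,\mathbb E\operatorname{rank}E_i .$$

By Lemma 4.1 and (5), these terms sum to at most $\delta$.

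**The orthogonal component.** Let $\omega_i=\|\bar P_{i,t'}-\bar P_{i,t}\|\le1$. The compression of $\bar P_{i,t'}$ to the kernel of $E_i$ has norm at most $\frac18+\omega_i$. Since $\bar P_{i,t'}\succeq0$,

$$\|(I-E_i)\bar P_{i,t'}u_i\|^2\le\big(\tfrac18+\omega_i\big)u_i^\top\bar P_{i,t'}u_i\le\big(\tfrac18+\omega_i\big)\Big(\frac{\|u_i\|^2}M+|u_i^\top W_{i,t'}u_i|\Big).$$

Conditional independence at time $t'$ gives

$$u_i^\top W_{i,t'}u_i=\mathbb E_{t'}\big[U_i^\top W_{i,t}U_i+U_i^\top(P_i-\bar P_{i,t})U_i\big]-\operatorname{tr}(W_{i,t'}\operatorname{Cov}_{t'}F_i).$$

The middle term has expected absolute value at most $\chi/\sqrt d$, by (5). Lemma 4.1, at times $t$ and $t'$, controls the other two. Hence $\sum_i\mathbb E|u_i^\top W_{i,t'}u_i|\le\delta$.

**Combining the bounds.** Lemma 3.2 gives $\mathbb E\big|\|u_i\|^2-\|m_{t'}-m_t\|^2\big|\le\delta$. As $\frac1M\sum_i\omega_i\le\frac18$,

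$$\sum_i\mathbb E\|\bar P_{i,t'}u_i\|^2\le\tfrac14\mathbb E\|m_{t'}-m_t\|^2+\delta .$$

Substitute this into (9), and apply Lemmas 4.2 and 4.3. ∎

### C.5 Proof of Theorem 4.5

Augment the protocol by Lemma 3.4. Let $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ at which $\frac1M\sum_i\|\bar P_{i,t}-\bar P_{i,t_j}\|\ge\frac1{16}$, or $\infty$ if there is none. One message changes this average by at most $1/M$, so every window satisfies Lemma 4.4.

A window that ends in finite time has $\frac1M\sum_i\|\bar P_{i,t_{j+1}}-\bar P_{i,t_j}\|_F^2\ge1/256$. Orthogonality of increments and (5) give $q\,\mathbb P(t_q<\infty)\le CB/d$ for every $q$.

Take $q=\lceil c_1/\varepsilon\rceil$ for a small constant $c_1$, and then choose $c\ll c_1$. We obtain $\mathbb P(t_q<\infty)\le0.01$ and

$$\mathbb E\|m_{t_q}\|^2\le(1+4q)\|m_0\|^2+q\delta\le Cc_1\varepsilon^{-3}.$$

Let $u=\hat x/\|\hat x\|$ if $t_q=\infty$ and $\hat x\ne0$, and let $u=0$ otherwise. This vector is determined at time $t_q$. By Lemma 4.1, $\mathbb E\langle u,F\rangle^2\le Cc_1\varepsilon^{-3}$. For small $c_1$, Markov's inequality gives $\langle u,F\rangle^2\le\varepsilon^{-3}/36$ with probability at least $0.99$.

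When this holds together with (4) and $t_q=\infty$,

$$\|\hat x-F\|^2\ge\|F\|^2-\langle u,F\rangle^2\ge\varepsilon^{-3}/12 .\qquad∎$$

## D Proof of Theorem 5.1

Center the ball at the origin. Ignoring fewer than $M$ coordinates, we may assume that $M$ divides $d$, which affects only constants. Blank records have loss zero. We prove the two terms separately and take the union of the two loss families.

**The minimum term.** Set $p=\sqrt{dT}/(\rho n)\le1$. Since $\rho^2\le d$, Lemma 3.1 gives cost at most $2dT$. Choose $\varepsilon=c_2/T$ with $c_2$ small enough for Theorem 4.5. The assumption $T\le cM^c$ ensures (2). Define

$$\theta=\frac{D\varepsilon^{3/2}}4,\qquad r_0=\frac{D\varepsilon}{2\sqrt M},\qquad \ell=\min\Big\{\frac L2,\frac{G\sqrt M}{D\varepsilon}\Big\}.$$

Let $\mathrm{hub}(r)$ equal $r^2/2$ for $r\le r_0$, and $r_0r-r_0^2/2$ otherwise. A record $P$ has loss

$$f(x;P)=\ell\left(\mathrm{hub}(\|Px\|)+\frac{\varepsilon^2\|x\|^2}{2M}-\frac{\theta\langle b,x\rangle}M\right).$$

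This loss is convex and $2\ell$-smooth. On $\mathcal K$ its gradient has norm at most $\ell D\varepsilon/\sqrt M\le G$. The population objective is

$$f(x)=\frac{p\ell}M\left(\sum_i\mathrm{hub}(\|P_ix\|)+\frac{\varepsilon^2}2\|x\|^2-\theta\langle b,x\rangle\right).$$

On the event (4), the point $\theta F$ lies in $\mathcal K$ and satisfies $\|P_i\theta F\|\le r_0$ for all $i$. The gradient of $f$ therefore vanishes there, so $\theta F$ is the minimizer.

Apply Theorem 4.5 to $\hat x/\theta$. By strong convexity, with probability at least $0.89$,

$$f(\hat x)-\min_{\mathcal K}f\ge\frac{p\ell\varepsilon^2}{2M}\cdot\frac{\theta^2}{12\varepsilon^3}=\frac{p\ell\varepsilon^2D^2}{384M}.$$

Substituting $p,\ell,\varepsilon$ gives the claimed term on average over the $P_i$, and hence for some fixed choice of them.

**The term $G$.** This is the standard bound for a trusted curator. Let $u$ be a uniform unit vector. Each of the $nM$ records has loss $-G\langle u,x\rangle$ with probability $p=\sqrt d/(8\rho nM)$, and is blank otherwise. As in B.1, group privacy gives $I(u;V)\le d/8$.

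The marginals of $u$ are $(1/d)$-sub-Gaussian, so A.2 gives $\mathbb E\|\mathbb E[u|V]\|^2\le1/4$. Hence $\mathbb E\langle u,\hat x\rangle\le D/4$, and the excess loss is at least $pGD/4$. ∎

## E Proof of Privacy

### E.1 Proof of Lemma 6.1

We use the key exchange of Alpern and Schneider (1983). Two machines each send a uniform bit anonymously, under a common tag, and the server announces the unordered pair. If the bits differ, both machines learn the first machine's bit, and that bit is independent of the view. Each key bit costs two messages per participant in expectation.

Arrange the machines in a cycle, and give each adjacent pair a uniform key in $\mathbb Z_q^d$, where $q$ is a power of two. Each machine proceeds as follows.

1. It rounds each $A g_z$ coordinatewise toward zero, where $A=\lceil2N\sqrt d\,\rceil$, and sums the results.
2. If it is machine 1 or 2, it adds discrete Gaussian noise of scale $2A/\rho'$ to every coordinate.
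3. It adds one of its keys, subtracts the other, and sends the result modulo $q$, signed.

These messages are uniform subject to their sum. The discrete Gaussian of scale $\varsigma$ is centered and $\varsigma^2$-sub-Gaussian. On integer queries of $\ell_2$-sensitivity $\Delta$, it is $(\Delta/\varsigma)$-private (Canonne et al., 2020). The sensitivity here is $2A$, which proves privacy. If one machine reveals its state, the others form a path with secret keys and still include a noise source.

The server takes the centered residue of the sum and divides by $AN$. Rounding contributes error at most $1/(2N)$. For $q>4AN$, a coordinate wraps around only if its noise $\xi$ satisfies $|\xi|\ge q/4$. The additional error is then at most $4|\xi|$, so its second moment is at most $256\,\mathbb E\xi^4/q^2$. A modulus polynomial in $Nd+1/\rho'$ therefore gives $\mathbb E\|\nu'\|^2\le N^{-2}$. ∎

### E.2 Proof of Lemma 6.2

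We combine the halfspace randomizer of Duchi et al. (2013) with dummy messages in the style of Ghazi et al. (2020). All messages are anonymous.

- Each record sends $\mathrm{Poi}(\beta\|h_z\|)$ standard Gaussian vectors $y$, with signs chosen so that $\langle y,h_z\rangle>0$.
- Each machine sends $\mathrm{Poi}(\Lambda/M)$ plain standard Gaussian vectors.
- Machines 1 and 2 each send $\mathrm{Poi}(\Gamma)$ more, with independent $\Gamma\sim\mathrm{Exp}(1)$.

The estimate is $\sqrt{\pi/2}/(\beta N)$ times the sum of all messages. It is unbiased. Every message has second moment $d$, and the two geometric counts contribute centered vectors. The compound Poisson variance formula thus gives mean squared error $\pi d\Lambda'/(2\beta^2N^2)$.

For privacy, treat one of the two geometric contributions as post-processing. Given the remaining $\Gamma$, the messages form a Poisson process. Its intensity relative to Gaussian measure is

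$$\lambda(y)=\Lambda+\Gamma+u(y),\qquad u(y)=2\beta\sum_z\|h_z\|\mathbf 1\{\langle y,h_z\rangle>0\}.$$

Neighboring datasets satisfy $|u-u'|\le4\beta$. Put $\xi=\lambda'/\lambda-1$. For $2\le\alpha\le\Lambda/(4\beta)$, the Poisson likelihood formula and Taylor's theorem bound the Rényi divergence given $\Gamma$ by

$$\frac1{\alpha-1}\int\lambda\big[(1+\xi)^\alpha-1-\alpha\xi\big]\le\frac{e\alpha}2\int\lambda\xi^2\le\frac{8e\alpha\beta^2}\Lambda .$$

For larger orders we integrate out $\Gamma$. The likelihood of a multiset $\{y_j\}$ is proportional to

$$e^{-\int u}\int_0^\infty e^{-2\Gamma}\prod_j\big(\Lambda+\Gamma+u(y_j)\big)\,d\Gamma .$$

Shifting $\Gamma$ by $4\beta$ bounds the likelihood ratio by $e^{12\beta}$. For $\alpha\ge\Lambda/(4\beta)$, we have $12\beta\le48\alpha\beta^2/\Lambda$. Orders below 2 follow by monotonicity in $\alpha$. Revealing one machine's state leaves at least half of $\Lambda$ and one geometric contribution, which changes only constants. ∎

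## F Proof of Convergence (Theorem 6.3)

Normalize $G=D=1$. Split each dataset into $J$ parts, so that one part from every machine gives $N=M\lfloor n/J\rfloor$ records. Define

$$\rho_0=\frac{c\rho}{\sqrt J},\qquad \zeta=\frac{\sqrt d}{\rho_0N},\qquad \gamma=\max\Big\{N^{-1/2},\ \zeta,\ \zeta\min\{LT^{-3/2},2\sqrt M\}\Big\}.$$

We prove $\mathcal R\le C\gamma$. We may assume $\gamma\le1$, since otherwise any output suffices.

### F.1 One Epoch

Fix the data and $\lambda\in[\gamma,1]$. Let $x^*$ minimize $\Phi$ on $\mathcal K$, and write $\mathcal E=\Phi-\Phi(x^*)$. Suppose that $\mathbb E\mathcal E(x_0)\le\Delta$, where $2\gamma^2/(c_0^2\lambda)\le\Delta\le2$ and $c_0$ is a small constant.

Choose a multiple $Z$ of $4T$ in $[8T+\gamma^{-2},\,12T+\gamma^{-2}]$, and set

$$r=\min\{1,\sqrt{2\Delta/\lambda}\},\quad \sigma=\frac{c_0\Delta}r,\quad h=\frac{16r^2}\Delta,\quad \eta=\frac hZ,\quad \mu=\frac Th,$$

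$$\tau=\frac\sigma{\zeta\sqrt M},\qquad \Lambda=\max\Big\{1,\frac{MdT}Z\Big\},\qquad \beta=\frac{\sqrt{d\Lambda/Z}}{\gamma N}.$$

Then $\sigma\ge\gamma$, and strong convexity gives $\mathbb E\|x_0-x^*\|^2\le r^2$.

**Privacy.** The masked sums contribute $4\rho_0^2$ to the squared privacy parameter. The clipped sums have sensitivity $2\tau$ and also contribute $4\rho_0^2$. The sparse sums contribute $CZ\beta^2/\Lambda\le C\rho_0^2$.

**Variance.** Let $\mathcal B=\Phi(x_{t-1})-\Phi(y)-\langle\nabla\Phi(y),x_{t-1}-y\rangle$. By convexity and smoothness, the gradient differences have average squared norm at most $2L\mathcal B$. Since $(x-\tau)_+\le x^2/(4\tau)$, the average of $\|h_z\|$ is at most $L\mathcal B/(2\tau)$.

If $\gamma\ge2\zeta\sqrt M$, then $\tau\ge2$ and every $h_z$ is zero. Otherwise $\gamma\ge L\zeta T^{-3/2}$. Using $\beta N/\Lambda\le1/(\gamma\sqrt{MT})$, in both cases

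$$\frac{\beta\sum_z\|h_z\|}\Lambda\le\frac{T\mathcal B}\sigma . \tag{10}$$

The clipped average has variance $Z\sigma^2$. By Lemma 6.2 and (10), the sparse average has variance at most $CZ\gamma^2(1+T\mathcal B/\sigma)$. Also, $\|\nabla\Phi\|\le2$, the anchor error has second moment $O(1+T\zeta^2)$, and $Z\sigma^2\ge1+T\zeta^2$. Since $\eta\mu\le1/8$,

$$\frac\eta2\mathbb E\|g\|^2\le Ch\sigma(\sigma+T\,\mathbb E\mathcal B)+\frac\mu8\mathbb E\|w-v_{t-1}\|^2 . \tag{11}$$

**Descent.** Let an overline denote the expectation averaged over all $Z$ steps, and put $X=\overline{\|w-v_{t-1}\|^2}$. The projected gradient inequality and (11) give

$$\overline{\langle g,w-x^*\rangle}\le\frac{r^2}{2h}+Ch\sigma(\sigma+T\overline{\mathcal B})+\frac{\mu X}8 . \tag{12}$$

We bound each part of the left side from below.

1. *The gradient.* Since $w-x^*=y-x^*+T(y-x_{t-1})$,
$$\langle\nabla\Phi(y),w-x^*\rangle\ge\mathcal E(y)+T\big(\mathcal E(y)-\mathcal E(x_{t-1})+\mathcal B\big).$$
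Jensen's inequality and telescoping over the $4T$ stages give an average of at least $\overline{\mathcal E(y)}+T\overline{\mathcal B}-\Delta/4$.

2. *The term $\mu(w-v_{t-1})$.* It contributes $\frac\mu2\big(\|w-x^*\|^2-\|v_{t-1}-x^*\|^2+\|w-v_{t-1}\|^2\big)$. The same argument gives an average of at least $\mu X/2-r^2/(8h)$.

3. *The anchor noise $\nu$.* It is centered and independent of $v_{t-1}$, so
$$\mathbb E\langle\nu,w-x^*\rangle=\mathbb E\langle\nu,w-v_{t-1}\rangle\ge-\tfrac\mu4\mathbb E\|w-v_{t-1}\|^2-Ch\zeta^2 .$$

4. *The remaining errors.* The error $\nu'$ contributes at least $-1/N\ge-\gamma^2$. The noise of each inner step is conditionally centered and contributes zero.

Substitute these bounds into (12), and use $r^2/h=\Delta/16$, $h\sigma\le16c_0$, $h\sigma^2=16c_0^2\Delta$ and $\gamma^2\le c_0^2\Delta$. For small $c_0$,

$$\overline{\mathcal E(y)}+\tfrac12T\overline{\mathcal B}\le\Delta/2 .$$

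By convexity, the output has expected error at most $\Delta/2$.

**Messages.** We have $T\overline{\mathcal B}/\sigma\le\Delta/\sigma\le1/c_0$. By (10), the sparse sums use $O(Z\Lambda/M)=O(dT+n)$ messages per machine. The masked sums use $O(dT\log(ndMT))$. These bounds hold for every dataset.

### F.2 From Empirical to Population Loss

Starting from $\Delta=2$, halve $\Delta$ for as long as F.1 applies. After at most $J$ epochs, the output satisfies $\mathbb E\|x-x^*\|^2\le C\gamma^2/\lambda^2$.

We now use localization (Feldman et al., 2020), in the regularized form used by Gao et al. (2024). For $j=0,1,\dots$ with $\lambda_j=2^j\gamma\le1$, run the above on a fresh part of the data. Center the regularizer at the previous output $\bar x_{j-1}$, with $\bar x_{-1}\in\mathcal K$ arbitrary. There are at most $J$ phases.

Let $x_j^*$ be the exact minimizer in phase $j$. Replacing one record moves it by at most $2/(\lambda_jN)$. Exchanging each record with an independent copy from the same machine shows that its expected generalization gap is at most $2/(\lambda_jN)$. Hence, for every $u\in\mathcal K$ independent of the data of phase $j$,

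$$\mathbb E\big[f(x_j^*)-f(u)\big]\le\frac{\lambda_j}2\mathbb E\|u-\bar x_{j-1}\|^2+\frac2{\lambda_jN}.$$

Take $u$ to be a population minimizer for $j=0$, and $u=x_{j-1}^*$ afterwards. The right sides sum to at most $\gamma/2+C\sum_j\gamma^2/\lambda_j\le C\gamma$. In the last phase $\lambda_j>1/2$, so the output is within $C\gamma$ of $x_j^*$ in expectation. Thus $\mathcal R\le C\gamma$.

Each record enters at most $J$ epochs, so the squared privacy parameter is at most $CJ\rho_0^2\le\rho^2$. There are at most $J^2$ epochs in total, which gives the message bound. ∎
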